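# Discounted optimal control of smooth discrete-time systems with quadratic costs: a Hautus test for exact convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth, unconstrained discrete-time systems with a discounted positive definite quadratic cost, whose optimal value has a $\mathcal K_\infty$ bound that is uniform in the discount factor. Optimal inputs are then known to be practically stabilizing. We prove convergence to the equilibrium itself without requiring the linearization to be stabilizable. Suppose that the dynamics is a submersion and that no uncontrollable eigenvalue of the linearization lies on the unit circle. Then, in any ball and for discount factors close enough to one, all optimal solutions from an open dense set of initial states converge exponentially. The exceptional set can be non-empty. Under a local Hölder controllability condition, the same eigenvalue test is necessary and sufficient for semiglobal asymptotic stability with an exponential rate uniform in the discount factor. When both hold and policy iteration is recursively feasible, its ultimate bound decreases geometrically with the number of iterations, at a fixed discount factor. If the test holds and the lowest-order nonlinear terms suffice to reach the equilibrium, finitely many iterations give asymptotic stability.

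## I. Introduction

Discounting allows policy iteration (PI) to start from a non-stabilizing policy. De Brusse, Granzotto, Postoyan and Nešić [1] prove that stabilizing policies then emerge after enough iterations. Their analysis rests on the asymptotic stability of the optimal closed loop, which discounting may destroy, since a discounted controller may find it cheaper to postpone the last correction forever.

What is known in general is practical stability, with an ultimate bound that vanishes only as the discount factor tends to one [2]. Asymptotic stability is obtained in [1]–[3] by assuming that the optimal value is dominated by a multiple of the stage cost, or of the dissipation rate in a detectability inequality. The conditions in [4], [5] are inequalities involving the optimal value and a storage function, and the linear case is studied in [6]. The domination condition is item (ii) of SA5 in [1]. Its relaxation is left open there, and the route suggested in [1, Remark 2] is to settle for practical stability.

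For quadratic costs, domination by the stage cost forces the linearization to be stabilizable. This excludes classical plants that can only be stabilized through their nonlinear terms, like the discrete-time versions of those in [7], [8]. In model predictive control, quadratic costs may fail when the linearization is not stabilizable [9], and the known remedy is to tailor the cost to the plant [10].

We show that uncontrollable eigenvalues *outside* the unit circle are not in themselves an obstacle for discounted infinite-horizon control. The relevant test is the Hautus condition *on* the circle. We assume a smooth plant, unconstrained inputs, a positive definite quadratic cost and an arbitrary $\mathcal K_\infty$ bound on the optimal value. All results are semiglobal in the discount factor.

- If the test holds and the dynamics is a submersion, optimal solutions converge exponentially from an open dense set of initial states (Theorem 1). A polynomial example shows that exceptional states can exist.
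- Under local Hölder controllability, the test is equivalent to asymptotic stability with a uniform exponential rate (Theorem 2). For analytic plants, this controllability follows from the openness of a finite-time input-to-state map.
- Under the test and this controllability, recursively feasible PI reaches an ultimate bound $\delta$ in $O(\log(1/\delta))$ iterations at a fixed discount factor (Theorem 3). Under the test and a different controllability condition, it is asymptotically stabilizing after finitely many iterations (Theorem 4). The initial policy only has to vanish at the origin.

The setting is narrower than that of [1], which allows general attractors and stage costs. In exchange, no domination condition is needed.

Several ingredients come from earlier work. Combining a visit to a small neighborhood with local hyperbolicity goes back to turnpike theory [11], as does the use of the product of state and costate as a Lyapunov function [12]. The difficulty here is that the costate may be arbitrarily large near the equilibrium, or may not exist. Our density argument adapts those of Rifford and Trélat [13] and Agrachev [14] in sub-Riemannian geometry. The proof of Theorem 2 uses a shadowing construction of the kind described in [15].

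Sections II and III set up the problem and Section IV collects the assumptions. Section V states the results, Section VI gives examples and Section VII concludes. The longer proofs are in the appendix.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, and $\mathcal K_\infty$ has its usual meaning. Sequences are indexed by $\mathbb Z_{\ge0}$. The spaces of summable, square-summable and vanishing sequences are $\ell^1$, $\ell^2$ and $c_0$. The Jacobian of $f$ with respect to all its arguments is $Df$.

### B. Plant Model and Cost Function

Consider
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$
A *solution* is a sequence $w$ of pairs $w_k=(x_k,u_k)$ satisfying (1). We write $\phi(k,x,\boldsymbol u)$ for the state at time $k$ from $x$ under inputs $\boldsymbol u$, and $\phi(k,x,h)$ under a policy $h$. For $\gamma\in(0,1)$, let
$$J_\gamma(w):=\sum_{k\ge0}\gamma^k|w_k|^2,\qquad V^\star_\gamma(x):=\inf\{J_\gamma(w): x_0=x\}.$$
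Any stage cost $x^\top Qx+u^\top Ru$ with $Q,R$ positive definite takes this form after a linear change of coordinates.

For continuous $f$, any sequence of solutions with bounded costs has a subsequence that converges at every time. By Fatou's lemma, $V_\gamma^\star$ is therefore lower semicontinuous, and optimal solutions exist wherever it is finite.

Let $t_k:=\sum_{j\ge0}\gamma^j|w_{k+j}|^2$ be the cost-to-go of a solution. We call $w$ *$\eta$-optimal within radius $D$* if $t_k\le V_\gamma^\star(x_k)+\eta$ whenever $|x_k|\le D$. Optimal solutions are $0$-optimal within any radius.

## III. Problem Statement

### A. Policy Iteration

Let $h^0$ be any policy with $h^0(0)=0$. At iteration $i$, let $V^i_\gamma(x)\in[0,\infty]$ be the cost of $h^i$ from $x$, and select
$$h^{i+1}(x)\in\operatorname*{argmin}_u\big\{|(x,u)|^2+\gamma V^i_\gamma(f(x,u))\big\}. \tag{2}$$
The standard improvement inequality states that $V_\gamma^{i+1}(x)$ is at most the minimum in (2); see the proof of [1, Theorem 1]. Iterating it and using $V_\gamma^0(0)=0$ gives
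$$V^i_\gamma(x_0)\le\sum_{k<j}\gamma^k|w_k|^2\quad\text{for any solution with } x_j=0,\ j\le i. \tag{3}$$

### B. Objectives

Let $[A\ B]:=Df(0,0)$. Suppose that a unit vector $\zeta\in\mathbb C^n$ satisfies $\zeta^*A=\omega\zeta^*$ and $\zeta^*B=0$ with $|\omega|\ge1$. On bounded sets, $|\zeta^*x_{k+1}|\ge|\zeta^*x_k|-C|w_k|^2$. Solutions that stay in such a set and converge to the origin thus satisfy
$$|\zeta^*x_0|\le C\sum_{k\ge0}|w_k|^2. \tag{4}$$
Letting $\gamma\to1$, we see that a bound $V_\gamma^\star(x)\le C|x|^2$, uniform in $\gamma$, is impossible unless $(A,B)$ is stabilizable. We want to know when optimal solutions converge without this bound, and what then follows for PI.

## IV. Assumptions

### A. Standing Assumptions

*Standing Assumption 1 (SA1):* The map $f$ is $C^\infty$ and $f(0,0)=0$. $\square$

*Standing Assumption 2 (SA2):* There is $\overline\alpha\in\mathcal K_\infty$ such that $V^\star_\gamma(x)\le\overline\alpha(|x|)$ for all $x$ and all $\gamma\in(0,1)$. $\square$

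SA2 is item (i) of [1, SA5] on the full range of discount factors. The function $\overline\alpha$ may tend to zero arbitrarily slowly. The next assumption, also made in [1], concerns only the statements on PI. See [16] for a discussion of it.

*Standing Assumption 3 (SA3):* The minimum in (2) is attained for every $x$ and $i$. $\square$

The remaining conditions are invoked only where stated.

### B. The Hautus Test

*Condition H:* $\operatorname{rank}[A-\omega I\ \ B]=n$ for all $\omega\in\mathbb C$ with $|\omega|=1$. $\square$

Equivalently, there is a gain $F$ such that $M:=A+BF$ has no eigenvalue on the unit circle.

### C. Submersivity

*Assumption 1:* $Df(x,u)$ has rank $n$ for all $(x,u)$. $\square$

This holds when $\partial f/\partial x$ is invertible, and hence for exact sampled models of smooth differential equations.

### D. Controllability

*Assumption 2:* There are $N\ge1$, $a\in(0,1]$ and $c,\varepsilon_0>0$ such that, whenever $|x|,|y|,|\boldsymbol u|\le\varepsilon_0$ with $\boldsymbol u\in\mathbb R^{mN}$, some $\boldsymbol u'$ satisfies
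$$\phi(N,x,\boldsymbol u')=y,\qquad|\boldsymbol u'-\boldsymbol u|\le c\,|y-\phi(N,x,\boldsymbol u)|^a.\qquad\square$$

The exponent may be arbitrarily small. For analytic plants, no estimate needs to be checked.

*Lemma 1:* If $f$ is real-analytic and $(x,\boldsymbol u)\mapsto(x,\phi(N,x,\boldsymbol u))$ is an open map on a neighborhood of the origin, then Assumption 2 holds. $\square$

*Proof:* Fix a small $s>0$ and let
$$g(x,\boldsymbol u,y):=\min\{|\boldsymbol u'-\boldsymbol u|:|\boldsymbol u'|\le s,\ \phi(N,x,\boldsymbol u')=y\}.$$
For $\varepsilon_0\le s/4$ small enough, openness provides a feasible $\boldsymbol u'$ with $|\boldsymbol u'|<s/4$. All minimizers then satisfy $|\boldsymbol u'|<s$. Hence $g$ is upper semicontinuous by openness, and it is lower semicontinuous by compactness.

The Łojasiewicz inequality [17, Theorem 6.4] states that continuous subanalytic functions $g,g'\ge0$ on a compact set, with $g=0$ wherever $g'=0$, satisfy $g\le c(g')^a$ for some $c,a>0$. Apply it with $g'=|y-\phi(N,x,\boldsymbol u)|$. $\blacksquare$

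Let $P$ be the orthogonal projection whose kernel is the reachable subspace of $(A,B)$. Then $PB=0$ and $PA=\widehat AP$, where $\widehat A$ acts on the range of $P$ and carries the uncontrollable eigenvalues.

*Assumption 3:* There are integers $r\ge2$ and $N\ge1$ such that, near the origin:

(i) $Pf(w)=\widehat APx+O(|Px||w|+|w|^r)$, where $w=(x,u)$;

(ii) every $x$ can be steered to $0$ in $N$ steps with inputs of size $O(|x|^{1/r})$. $\square$

Item (i) is automatic for $r=2$.

## V. Main Results

### A. Convergence

A solution is *singular* if there is a non-zero bounded sequence $\pi$ in $\mathbb R^n$ with
$$(\pi_k,0)=Df(w_k)^\top\pi_{k+1}\qquad\forall k\ge0.$$
This property does not involve the cost. Under Assumption 1, it implies that the linearization along $w$ is not reachable on any time interval.

*Theorem 1:* Suppose Condition H and Assumption 1 hold. There is $\theta\in(0,1)$, depending only on $(A,B)$, with the following property. For any $\Delta>0$ there is $\gamma^\star\in(0,1)$ such that, for any $\gamma\in[\gamma^\star,1)$:

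(i) every non-singular optimal solution with $|x_0|\le\Delta$ satisfies $\sup_k\theta^{-k}|w_k|<\infty$;

(ii) the states from which no optimal solution is singular form an open dense subset of $\{|x|<\Delta\}$. $\square$

The practical stability of [2] therefore leaves no residual error from an open dense set of initial states. Theorem 1 asserts neither Lyapunov stability nor a uniform bound on the supremum in (i). Section VI-C shows that convergence can fail outside the set in (ii).

### B. Stability

Assumption 2 rules out exceptional states and gives a uniform estimate that tolerates suboptimality. Let $D(\Delta):=\sqrt{\overline\alpha(\Delta)+1}$. Since $\overline\alpha(s)\ge s^2$, we have $D(\Delta)\ge\Delta$.

*Proposition 1:* Suppose Condition H and Assumption 2 hold. For any $\Delta>0$ there are $\gamma^\star,\theta\in(0,1)$ and $b,C,\eta_0>0$ such that the following holds for $\gamma\in[\gamma^\star,1)$ and $\eta\in[0,\eta_0]$. Every solution with $|x_0|\le\Delta$ that is $\eta$-optimal within radius $D(\Delta)$ satisfies
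$$|w_k|\le C\big(|x_0|^b\theta^k+\eta^{1/4}\big)\qquad\forall k\ge0.\qquad\square$$

The proof replaces domination by the current stage cost with domination by a weighted sum of *past* stage costs, up to an error term; see (10).

*Theorem 2:* Under Assumption 2, the following are equivalent.

(i) Condition H holds.

(ii) For any $\Delta>0$ there are $\gamma^\star,\theta\in(0,1)$ and $b,C>0$ such that, for all $\gamma\in[\gamma^\star,1)$, every optimal solution with $|x_0|\le\Delta$ satisfies $|w_k|\le C|x_0|^b\theta^k$ for all $k\ge0$.

Moreover, (ii) implies (i) without Assumption 2. $\square$

The equivalence holds for each individual plant. Necessity refers to the uniform exponential rate in (ii), and does not exclude slower convergence when Condition H fails.

### C. Policy Iteration

*Theorem 3:* Suppose Condition H and Assumption 2 hold. For any $\Delta>0$ there are $\gamma^\star,\theta\in(0,1)$ and $b,C,i^\star>0$ such that, for all $\gamma\in[\gamma^\star,1)$, all $h^0$ with $h^0(0)=0$, all $i\ge i^\star$, $|x|\le\Delta$ and $k\ge0$,
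$$V^i_\gamma(x)-V_\gamma^\star(x)\le C\theta^i,\qquad|\phi(k,x,h^i)|\le C\big(|x|^b\theta^k+\theta^i\big).\qquad\square$$

These are counterparts of [1, Theorems 1 and 3] without the domination condition. The constants depend neither on $\gamma$ nor on $h^0$. Under Assumption 3, the residual term disappears.

*Theorem 4:* Suppose Condition H and Assumption 3 hold. For any $\Delta>0$ there are $\gamma^\star,\theta\in(0,1)$ and $C,i^\star>0$ such that, for all $\gamma\in[\gamma^\star,1)$, all $h^0$ with $h^0(0)=0$, all $i\ge i^\star$, $|x|\le\Delta$ and $k\ge0$,
$$|\phi(k,x,h^i)|\le C|x|^{1/r}\theta^k.$$
The states of optimal solutions satisfy the same bound. $\square$

*Remark 1:* Suppose some uncontrollable eigenvalue lies outside the unit circle. Then value iteration started from zero, that is, finite-horizon control without terminal ingredients, is not stabilizing for any horizon. Indeed, comparison with the zero input shows that finite-horizon minimizers are $O(|x|)$. The Hessian of the cost in the inputs is positive definite at the origin, so the feedback is smooth there. Its closed-loop Jacobian retains the unstable eigenvalue. Discounting and truncating the horizon thus behave differently on these plants. $\square$

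## VI. Examples

In this section subscripts denote components and time is written in parentheses. Statements on PI are subject to SA3.

### A. Triangular Systems with Odd Powers

Consider the discrete-time analogue of the class in [8],
$$x_j^+=g_j(x_1,\dots,x_j)+x_{j+1}^{q_j},\qquad j=1,\dots,n,\quad x_{n+1}:=u,$$
where the $g_j$ are smooth, $g_j(0)=0$, and the $q_j$ are odd positive integers.

Solving successively for $x_2,\dots,x_n,u$ shows that any real sequence $x_1(\cdot)$ determines exactly one solution. Also, $x(k)$ is in bijection with $(x_1(k),\dots,x_1(k+n-1))$. Hence exactly one input sequence steers $x$ to $y$ in $n$ steps. It is a composition of smooth maps and odd roots, so it is locally Hölder in $(x,y)$. This gives SA2 and Assumption 2.

Let $j$ be the last index with $q_j>1$, or $j=0$ if there is none. The uncontrollable eigenvalues are those of the leading $j\times j$ block of $A$. Item (ii) of Theorem 2 therefore holds exactly when this block has no eigenvalue on the unit circle.

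A scalar instance is $x^+=\rho x+x^3+u^5$ with $\rho>0$. For $\rho\ne1$, all four theorems apply, with $r=5$.

For $\rho=1$ and any $\gamma\in(0,1)$, no optimal solution from $x\neq0$ converges to the origin. Indeed, applying $u=0$ until the state leaves a small interval gives $V^\star_\gamma(x)\le C_\gamma x^2$ near $0$. Optimal inputs are thus $O(|x|)$, so $|x^+|>|x|$ for small $x\ne0$. Landing exactly on $0$ is never optimal either: replacing the landing input $u\ne0$ by $(1-s)u$ saves an amount of order $s$ and adds $O(s^2)$. Condition H therefore cannot be removed from Theorem 1.

### B. A Bilinear System

Let $x_1^+=\rho x_1+x_2u$ and $x_2^+=x_2+u$, with $\rho>1$. The only uncontrollable eigenvalue is $\rho$.

One step brings $x_2$ to zero. Restart the clock there and impose $x_2(k)=s\rho^{k/2}v(k)$, with $v(0)=v(L+1)=0$. Then
$$x_1(L+1)=\rho^{L+1}x_1(0)+s^2\rho^L\sum_{k=1}^Lv(k)\big(\sqrt\rho\,v(k+1)-v(k)\big).$$
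The sum equals $-1$ for a unit impulse. For $v(1)=\dots=v(L)=1$ it equals $\sqrt\rho(L-1)-L$, which is positive for large $L$. The origin can thus be reached with $s=O(|x_1(0)|^{1/2})$, so SA2 and Assumption 3 hold with $r=2$.

By Theorem 4, PI stabilizes this plant after finitely many iterations, although no differentiable feedback does.

### C. Exceptional Initial States

Consider
$$x_1^+=2x_1+u_1^2+x_2u_2^2-u_2^3,\qquad x_2^+=x_2+u_1.$$
Condition H and Assumption 1 hold. So does SA2, since $u_1=-x_2$ and a real root $u_2$ of a cubic give $x^+=0$. We claim that, for any $\gamma\in(2^{-1/2},1)$ and all small $\xi>0$, the only optimal solution from $(0,\xi)$ is constant.

Take any solution from $(0,\xi)$ with finite cost. Set
$$d(k):=x_2(k)-\xi,\qquad s(k):=|u_2(k)|+|d(k)|,\qquad I:=\{j:s(j)>\xi\}.$$
The term $u_2^2(u_2-x_2)$ is at most $s^3$ on $I$ and is non-positive elsewhere. Finite cost implies $2^{-k}x_1(k)\to0$, so $2^{-k}u_1(k)^2\le\sum_{j\in I}2^{-j}s(j)^3$ for every $k$. Hence
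$$|d(k)|\le3\sum_{j\in I}2^{(k-j)/2}s(j)^{3/2}.$$
Write $\gamma=2^{-b/2}$ with $b\in(0,1)$. Summing two geometric series gives
$$\sum_{l\in\mathbb Z}\gamma^l\min\{\xi,2^{l/2}t\}\le C_\gamma\xi^{1-b}t^b\qquad\forall t>0.$$
We also have $2\xi d+d^2+u_2^2\ge s^2/3-2\xi\min\{\xi,|d|\}$, and $\xi^{2-b}s^{3b/2}\le\xi^{b/2}s^2$ on $I$. By subadditivity of $\min\{\xi,\cdot\}$,
$$J_\gamma(w)-\frac{\xi^2}{1-\gamma}\ge\Big(\frac13-C'_\gamma\xi^{b/2}\Big)\sum_k\gamma^ks(k)^2.$$
The zero input costs $\xi^2/(1-\gamma)$, which proves the claim.

## VII. Conclusion

For smooth submersive plants with quadratic costs and a $\mathcal K_\infty$ bound on the optimal value, a Hautus test on the unit circle gives exact convergence from an open dense set of initial states, semiglobally in the discount factor. Under Hölder controllability, the test characterizes asymptotic stability with a uniform exponential rate, and it yields guarantees for PI at a fixed discount factor.

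We do not know whether the exceptional set in Theorem 1 always has measure zero. Input constraints and general attractors also remain to be treated.

## Appendix

We write $V:=V_\gamma^\star$ and take $\gamma\ge1/2$. The letter $C$ denotes constants that may change from line to line. Unless stated otherwise, they do not depend on $\gamma$, $h^0$, $i$ or the solution considered.

### A. Two Tools

The first tool is the practical stability argument of [2], in the form we need.

*Lemma 2:* Let $\Delta>0$, $\varepsilon\in(0,1)$ and $D:=D(\Delta)$. There are $\gamma_1\in(0,1)$, $T\in\mathbb Z_{\ge0}$ and $\delta>0$ such that the following holds for $\gamma\in[\gamma_1,1)$. If $w$ is $(\varepsilon^2/4)$-optimal within radius $D$ and $|x_0|\le\Delta$, then $|w_k|\le D$ for all $k$ and $|w_k|\le\varepsilon$ for $k\ge T$. If also $|x_0|\le\delta$, then $|w_k|\le\varepsilon$ for all $k$. $\square$

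*Proof:* Let $\delta:=\overline\alpha^{-1}(\varepsilon^2/4)$ and require $(1/\gamma-1)D^2\le\delta^2/2$. We have $t_0\le D^2$, $|w_k|^2\le t_k$ and $t_{k+1}=(t_k-|w_k|^2)/\gamma$.

If $\varepsilon^2/2\le t_k\le D^2$, then SA2 gives $|x_k|\ge\delta$, so $t_{k+1}\le t_k-\delta^2/2$. If $t_k<\varepsilon^2/2$, then $t_{k+1}\le\varepsilon^2$. Thus $t_k\le D^2$ always, and $t_k\le\varepsilon^2$ persists once it holds. It holds by time $T:=\lceil2D^2/\delta^2\rceil$, and at time $0$ if $|x_0|\le\delta$. $\blacksquare$

For the second tool, let $M$ have no eigenvalue on the unit circle, with stable and unstable spectral projections $P_s$ and $P_u$. Define
$$(\mathcal Gv)_k:=\sum_{j<k}M^{k-j-1}P_sv_j-\sum_{j\ge k}M^{k-j-1}P_uv_j,$$
where negative powers are taken on the unstable subspace. Then $d=\mathcal Gv$ solves $d_{k+1}=Md_k+v_k$.

The kernel of $\mathcal G$ decays exponentially in $|k-j|$, so $\mathcal G$ is bounded on $c_0$ and $\ell^2$. For some $\lambda\in(0,1)$, it is also bounded in the norm $\sup_j\lambda^{-|j-k|}|v_j|$, uniformly in $k$.

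### B. Proof of Theorem 1

We take $\varepsilon$ small, depending only on $f$, and apply Lemma 2. Let $\gamma^\star:=\max\{\gamma_1,1-\varepsilon\}$ and fix $\gamma\in[\gamma^\star,1)$. Throughout, $w$ is an optimal solution with $|x_0|\le\Delta$. For $k\ge T$, the matrix $M_k:=Df(w_k)\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]$ is within $C\varepsilon$ of $M$.

**Step 1: multipliers and semicontinuity.** A *multiplier* of $w$ is a pair $(\nu,\pi)$, with $\nu\in\mathbb R$ and $\pi$ a bounded sequence, such that
$$(\pi_k,0)=2\nu\gamma^kw_k+Df(w_k)^\top\pi_{k+1}\qquad\forall k\ge0. \tag{5}$$
We call $w$ *normal* if it has a multiplier with $\nu=1$. It is singular exactly when it has a non-zero multiplier with $\nu=0$.

Any bounded sequence satisfies
$$\sup_{k\ge T}|\pi_k|\le C\Big(|\pi_T|+\sup_{k\ge T}|\pi_k-M^\top\pi_{k+1}|\Big).$$
To see this, solve forward on the unstable subspace of $M^\top$, and backward from infinity on its stable subspace. By (5),
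$$\pi_k=M_k^\top\pi_{k+1}+2\nu\gamma^k(x_k+F^\top u_k).$$
Absorbing the terms in $M_k-M$, and using (5) for $k<T$, gives
$$\sup_{k\ge0}|\pi_k|\le C(|\nu|+|\pi_T|). \tag{6}$$
The multipliers of $w$ can thus be identified, through $(\nu,\pi_T)$, with a subspace of $\mathbb R^{1+n}$. Let $e(w)$ be its dimension and $d(w)$ the dimension of its part with $\nu=0$. Then $e(w)=d(w)+1$ if $w$ is normal, and $e(w)=d(w)$ otherwise.

Let $e(x)$ and $d(x)$ be the maxima of these dimensions over the optimal solutions from $x$. We show that both are upper semicontinuous on $\{|x|\le\Delta\}$.

Applying the first $k$ optimal inputs for $x$ from nearby states gives $\limsup_{x'\to x}V(x')\le V(x)+\gamma^k\overline\alpha(D)$ for every $k$. Hence $V$ is continuous at $x$. Optimal solutions from states tending to $x$ therefore have a subsequence converging, at every time, to an optimal solution from $x$. By (6), orthonormal bases of their multiplier spaces converge, along a further subsequence, to orthonormal families of multipliers of the limit. The same holds for the parts with $\nu=0$, which proves the claim.

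**Step 2: two sufficient conditions for normality.** For $\delta w\in c_0$, let
$$G(\delta w):=\big(f(w_k+\delta w_k)-x_{k+1}-\delta x_{k+1}\big)_{k\ge0}\in c_0.$$
Both $G$ and $\delta w\mapsto J_\gamma(w+\delta w)$ are $C^1$.

The derivative $DG(0)$ is onto. To solve $DG(0)\delta w=v$, set $\delta u_k=F\delta x_k$ for $k\ge T$ and solve $\delta x_{k+1}=M_k\delta x_k-v_k$ using $\mathcal G$ and a Neumann series. Then choose $\delta w_{T-1},\dots,\delta w_0$ successively, using Assumption 1.

We use the Lagrange multiplier rule [18, Section 9.3]. At a minimizer of a $C^1$ function under a $C^1$ equality constraint with surjective derivative between Banach spaces, the Lagrangian is stationary for some continuous linear multiplier. Here the dual of $c_0$ is $\ell^1$.

(a) *If $w$ is not singular, it is normal.* The derivative of $\delta w\mapsto(\delta x_0,G(\delta w))$ has a range of finite codimension, which is therefore closed. A non-zero functional annihilating this range would be a multiplier with $\nu=0$. The derivative is thus onto, and the multiplier rule gives (5) with $\nu=1$.

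(b) *From a dense set of states, all optimal solutions are normal.* Given $|y|<\Delta$, let $x^j$ minimize $V+j|\cdot-y|^2$. Then $x^j\to y$ as $j\to\infty$. Any optimal solution from $x^j$ minimizes $J_\gamma(w)+j|x_0-y|^2$ with a free initial state. The multiplier rule for $G$ alone gives (5), with $\nu=1$ and $\pi_0=2j(y-x^j)$.

**Step 3: normal solutions converge exponentially.** For $y=(x,u,p,x^+,p^+)$, define
$$\begin{aligned}\mathcal E(y)&:=\big(f(x,u)-x^+,\ 2(x,u)+\gamma Df(x,u)^\top p^+-(p,0)\big),\\ \mathcal E_0(y)&:=\big(Ax+Bu-x^+,\ 2(x,u)+[A\ B]^\top p^+-(p,0)\big).\end{aligned}$$
On the kernel of $\mathcal E_0$,
$$p^\top x-(p^+)^\top x^+=2|(x,u)|^2,\qquad p=M^\top p^++2x+2F^\top u.$$
Solving a Lyapunov equation on each of the two spectral subspaces gives a symmetric $S$ with $MSM^\top-S\succeq2I$. On the same kernel,
$$p^\top Sp-(p^+)^\top Sp^+\ge|p^+|^2-C|(x,u)|^2.$$
Let $\Lambda(x,p):=p^\top x+s\,p^\top Sp$ with $s>0$ small. Then $\Lambda(x,p)-\Lambda(x^+,p^+)$ is positive definite on $\ker\mathcal E_0$. After rescaling $\Lambda$, Finsler's lemma gives $c>1$, depending only on $(A,B)$, such that for all $y$
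$$\Lambda(x,p)-\Lambda(x^+,p^+)\ge2|y|^2-c|\mathcal E_0(y)|^2,\qquad|\Lambda(x,p)|\le c|y|^2. \tag{7}$$

Let $w$ be normal, with multiplier $(1,\pi)$. Set $p_k:=\gamma^{-k}\pi_k$, $y_k:=(w_k,p_k,x_{k+1},p_{k+1})$ and $\Lambda_k:=\Lambda(x_k,p_k)$. Then $\mathcal E(y_k)=0$. Since $\mathcal E$ is affine in the costate, $|\mathcal E_0(y_k)|\le C\varepsilon|y_k|$ for $k\ge T$, *however large the costate is*. For small $\varepsilon$, (7) gives
$$\Lambda_k-\Lambda_{k+1}\ge|y_k|^2\ge|\Lambda_k|/c\qquad\forall k\ge T.$$
If $\Lambda_k<0$ for some $k\ge T$, then $|\Lambda_k|$ grows at least like $(1+1/c)^k$ afterwards. This is impossible, because $|\Lambda_k|=O(\gamma^{-2k})$ and $\gamma^{-2}<1+1/c$ for small $\varepsilon$. Hence $\Lambda_k\ge0$ for $k\ge T$, and
$$|y_k|^2\le\Lambda_k\le(1-1/c)^{k-T}\Lambda_T.$$
Together with Step 2(a), this proves item (i) with $\theta=\sqrt{1-1/c}$.

**Step 4: the initial states of solutions that are both normal and singular form a null set.** By Step 3, such a solution gives a zero $(w,p)\in\ell^2$ of the smooth map $E:\ell^2\to\ell^2$ defined by $E(w,p):=(\mathcal E(y_k))_k$. Let $L$ be the derivative of $E$ at this zero. In this step, constants may depend on $(w,p)$.

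Since $y_k\to0$, there is $T'$ such that $2c\|D\mathcal E(y_k)-\mathcal E_0\|^2\le1$ for $k\ge T'$. Apply (7) to the entries of a variation $v\in\ell^2$ and sum over $k\ge T'$. This yields
$$\|v\|^2\le C\Big(\|Lv\|^2+\sum_{k\le T'}|v_k|^2\Big).$$
So $L$ has a finite-dimensional kernel and a closed range. The composition of $E$ with the orthogonal projection onto this range is a submersion at $(w,p)$. Nearby zeros of $E$ therefore lie in a finite-dimensional smooth manifold $\mathcal M$.

The surjectivity argument of Step 2 also works in $\ell^2$. Near $w$, the square-summable solutions of (1) thus form a smooth submanifold of $\ell^2$, onto which there is a local smooth retraction $R$. After shrinking $\mathcal M$, define $X:\mathcal M\to\mathbb R^n$ by letting $X(w',p')$ be the initial state of $R(w')$.

Suppose $(w',p')\in\mathcal M$ and $w'$ is a singular solution, with associated sequence $\pi$. Assumption 1 gives $\pi_0\ne0$. Along any square-summable solution of the linearization at $w'$, the number $\pi_k^\top\delta x_k$ is constant and tends to zero. The range of $DX(w',p')$ is therefore orthogonal to $\pi_0$, so $x'_0$ is a critical value of $X$.

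By Sard's theorem, the critical values of $X$ form a null set. Since $\ell^2$ is separable, countably many manifolds $\mathcal M$ suffice.

**Step 5: density.** The set in item (ii) is $\{x:|x|<\Delta,\ d(x)=0\}$, which is open by Step 1. Let $O$ be a non-empty open subset of $\{|x|<\Delta\}$, and let $\bar d$ be the minimum of $d$ on $O$. By upper semicontinuity, $d=\bar d$ on a non-empty open set $O'\subset O$.

By Step 2(b), $e=\bar d+1$ on a dense subset of $O'$. By upper semicontinuity, $e\ge\bar d+1$ on all of $O'$. Every $x\in O'$ thus has an optimal solution with $e(w)\ge\bar d+1$ and $d(w)\le\bar d$. This solution is normal and has $d(w)=\bar d$. Since $O'$ has positive measure, Step 4 forces $\bar d=0$. $\blacksquare$

### C. Proof of Proposition 1

**Step 1: $V$ is Hölder near the origin, uniformly in $\gamma$.** Let $x,x'$ be small, and let $w$ be optimal from $x$, with first $N$ inputs $\boldsymbol u$. We have $|w_k|^2\le2^N\overline\alpha(|x|)$ for $k\le N$, so Assumption 2 applies. It gives $\boldsymbol u'$ steering $x'$ to $x_N$ with $|\boldsymbol u'-\boldsymbol u|\le C|x-x'|^a$. Following $w$ afterwards, and then exchanging $x$ and $x'$, gives
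$$|V(x)-V(x')|\le C|x-x'|^a. \tag{8}$$

Fix $\varepsilon$ small and let $\eta_0:=\varepsilon^2/4$. By Lemma 2, it suffices to treat solutions with $|w_k|\le\varepsilon$ for all $k$. Indeed, if $|x_0|>\delta$, we shift time by $T$ and enlarge $C$.

**Step 2: removing the tail.** Fix $k\ge1$. Let $\widetilde w_j:=w_j$ for $j<k$ and $\widetilde w_j:=0$ for $j\ge k$. The sequence $w'_j:=\widetilde w_j+(d_j,Fd_j)$ is a solution if and only if
$$d_{j+1}=Md_j+g_j(d_j)+v_j.$$
Here $g_j(d):=f(\widetilde w_j+(d,Fd))-f(\widetilde w_j)-Md$, while $v_{k-1}:=x_k$ and $v_j:=0$ for $j\ne k-1$.

Each $g_j$ vanishes at $0$ and has Lipschitz constant $O(\varepsilon)$ on balls of radius $O(\varepsilon)$. For small $\varepsilon$, the map $d\mapsto\mathcal G(g(d)+v)$ is therefore a contraction of a ball of radius $C|x_k|$ in the norm $\sup_j\lambda^{-|j-k|}|d_j|$. We obtain a solution $w'$ with
$$|w'_j-\widetilde w_j|\le C\lambda^{|j-k|}|x_k|\qquad\forall j\ge0. \tag{9}$$

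Let $\mu:=\sqrt\lambda$, require $\gamma\ge\mu$, and set $m_k:=\sum_{j\le k}\mu^{k-j}|w_j|^2$. For $j<k$, (9) gives
$$|w_j'|^2\le|w_j|^2+C\lambda^{k-j}(|w_j|^2+|x_k|^2),$$
and we have $\gamma^j\lambda^{k-j}\le\gamma^k\mu^{k-j}$. Bounding the terms $j\ge k$ by (9) as well, we get
$$V(x_0')\le J_\gamma(w')\le J_\gamma(w)-\gamma^kt_k+C\gamma^km_k.$$
Now $J_\gamma(w)\le V(x_0)+\eta$ and $|x_0'-x_0|\le C\lambda^k$. By (8),
$$t_k\le Cm_k+r_k,\qquad r_k:=\gamma^{-k}(C\lambda^{ak}+\eta). \tag{10}$$
This also holds for $k=0$, by SA2.

**Step 3: decay.** Let $Y_k:=t_k+m_k-|w_k|^2$. Then $|w_k|^2\le Y_k\le C_1m_k+r_k$ for some $C_1\ge1$. Set $\beta:=(1-\mu)/C_1$. Since $m_{k+1}-|w_{k+1}|^2=\mu m_k$,
$$Y_{k+1}\le\gamma^{-1}Y_k-(1-\mu)m_k\le(\gamma^{-1}-\beta)Y_k+\beta r_k.$$
Fix numbers $\max\{1-\beta,\lambda^a\}<\vartheta_0<\vartheta<1$. Take $\gamma$ so close to one that $\gamma^{-1}-\beta\le\vartheta_0$, $\lambda^a/\gamma\le\vartheta_0$ and $\gamma^2\ge\vartheta$. The recursion gives
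$$|w_k|^2\le C(\vartheta^k+\gamma^{-k}\eta). \tag{11}$$
By (8), we also have $|w_k|^2\le\gamma^{-k}(C|x_0|^a+\eta)$.

Let $K$ be the least integer with $\vartheta^K\le\eta$, and $K=\infty$ if $\eta=0$. For $k\le K$ we have $\gamma^{-k}\eta\le C\sqrt\eta$, so
$$|w_k|^2\le C\min\{\vartheta^k,\gamma^{-k}|x_0|^a\}+C\sqrt\eta\le C|x_0|^{a/2}\vartheta^{k/4}+C\sqrt\eta.$$
For $k>K$, apply (11) to the solution shifted by $k-K$, which gives $|w_k|^2\le C\sqrt\eta$. $\blacksquare$

### D. Proof of Theorem 2

Proposition 1 with $\eta=0$ shows that (i) implies (ii).

Conversely, suppose (ii) holds for $\Delta=1$ and Condition H fails. Take $\zeta$ as in Section III-B, with $|\omega|=1$. Fix $\gamma\in[\gamma^\star,1)$ with $\gamma^3>\theta^2$. Constants may now depend on $\gamma$.

Optimal solutions from the unit ball satisfy $|w_k|^2\le(\gamma^{-k}V(x_0))^{3/4}(C\theta^{2k})^{1/4}$. Summing and using (4) gives
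$$|\zeta^*x|\le CV(x)^{3/4}\qquad\text{for }|x|\le1. \tag{12}$$

Choose $\rho\in(1,\gamma^{-1/2})$ that is not the modulus of an eigenvalue of $A$. The functional $\zeta^*$ vanishes on the spectral subspace of the eigenvalues of modulus larger than $\rho$. The complementary spectral subspace therefore contains a real $\bar x$ with $|\zeta^*\bar x|=1$ and $|A^k\bar x|\le C\rho^k$.

Let $g$ be $x\mapsto f(x,0)-Ax$ composed with the projection onto $\{|x|\le s\}$. Its global Lipschitz constant is $O(s)$. Use the operator $\mathcal G$ of the matrix $A/\rho$ and the contraction principle in the norm $\sup_k\rho^{-k}|x_k|$. For a fixed small $s$ and every $t>0$, this gives a sequence with
$$x_{k+1}=Ax_k+g(x_k),\qquad|x_k-tA^k\bar x|\le\tfrac t2\rho^k.$$

Let $t$ be small and let $\tau\le\infty$ be the first time with $|x_\tau|>s$. Up to and including time $\tau$, the sequence follows (1) with zero input. If $\tau$ is finite, then $V(x_\tau)\le C$ by SA2, and $\gamma^\tau\le\rho^{-2\tau}\le Ct^2$. Since $\gamma\rho^2<1$, we obtain $V(x_0)\le Ct^2$ in either case. But $|\zeta^*x_0|\ge t/2$, which contradicts (12) as $t\to0$. $\blacksquare$

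### E. Proof of Theorem 3

Let $D:=D(\Delta)$, and apply Theorem 2 on the ball of radius $D$, with rate $\theta_1$. From $|x|\le D$, follow an optimal solution for $i-N$ steps, reaching a state of norm at most $C\theta_1^i$. For large $i$, Assumption 2 with $\boldsymbol u=0$ and $y=0$ steers this state to the origin in $N$ steps, at a cost of at most $C\theta_1^{2ai}$. By (3),
$$V_\gamma^i(x)\le V(x)+C\theta_1^{2ai}\qquad\text{for }|x|\le D.$$
Solutions generated by $h^i$ are thus $C\theta_1^{2ai}$-optimal within radius $D$. Proposition 1 gives the result after increasing $\theta$ within $(0,1)$. $\blacksquare$

### F. Proof of Theorem 4

We construct a dissipation estimate, in the spirit of [4], for a measuring function other than the stage cost.

By Condition H, $z:=Px$ splits into stable and unstable components $z_s,z_u$ for $\widehat A$. Choose norms in which $\widehat A$ contracts the first and its inverse contracts the second. Define
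$$\Phi:=\min\{\|z_s\|^{2/r},1\},\qquad\Psi:=\min\{\|z_u\|^{2/r},1\},\qquad\sigma:=|x|^2+\Phi+\Psi.$$
There is $\kappa\in(0,1)$ such that, with $\iota:=(1-\sqrt\kappa)/4$,
$$\begin{aligned}\Phi(f(w))&\le\kappa\Phi(x)+\iota(\Phi+\Psi)(x)+C|w|^2,\\ \Psi(x)&\le\kappa\Psi(f(w))+\iota(\Phi+\Psi)(x)+C|w|^2\end{aligned}$$
for all $w=(x,u)$. Near the origin, this follows from Assumption 3(i) and the subadditivity of $s\mapsto s^{2/r}$. Elsewhere it holds for large $C$, since $\Phi,\Psi\le1$.

Multiply both inequalities by $\gamma^k$ and sum along any solution. For $\gamma\ge\sqrt\kappa$, this gives
$$\sum_{k\ge0}\gamma^k\sigma(x_k)\le C\big(\Phi(x_0)+J_\gamma(w)\big). \tag{13}$$

Next we bound the cost by $\sigma$. For small $x$, the implicit function theorem gives inputs of size $O(|x|)$ with $(I-P)x_n=0$. By Assumption 3(i), $|x_n|=|Px_n|\le C(|Px|+|x|^r)$. By Assumption 3(ii), $N$ further steps reach the origin at cost $C|x_n|^{2/r}$. Hence, by (3), there is $\varepsilon\in(0,1)$ such that
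$$V(x)\le V^i_\gamma(x)\le C\sigma(x)\qquad\text{for }|x|\le\varepsilon,\ i\ge n+N. \tag{14}$$

For $\gamma$ close to one, Lemma 2 shows that optimal solutions from $|x|\le D(\Delta)$ enter any prescribed ball around the origin within a fixed time. Choose this ball so small that the origin can be reached from it in $N$ steps at cost at most $\varepsilon^2/4$. By (3), there is $i^\star\ge n+N$ such that $V^i_\gamma\le V+\varepsilon^2/4$ on $\{|x|\le D(\Delta)\}$ for all $i\ge i^\star$.

Lemma 2 now applies to the solutions generated by $h^i$. As before, it suffices to treat those that stay in the ball of radius $\varepsilon$.

For such a solution, or an optimal one, let $U_k:=\sum_{j\ge0}\gamma^j\sigma(x_{k+j})$. By (13) and (14), $\sigma(x_k)\le U_k\le C_2\sigma(x_k)$ for some $C_2>1$. Thus
$$U_{k+1}=\gamma^{-1}(U_k-\sigma(x_k))\le\gamma^{-1}(1-1/C_2)U_k.$$
Take $\gamma^\star>1-1/C_2$. The claim follows because $|x|^2\le\sigma(x)\le C|x|^{2/r}$ on bounded sets. $\blacksquare$
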